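# Limits of Step-Size Tuning for Kaczmarz Rank Aggregation from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the KaczRank method of Jarman, Kassab, Needell and Sietsema can be improved by tuning its slack and relaxation parameters. Pairs among $n$ items are sampled uniformly, each outcome is flipped with a fixed probability $p\in(0,1/2)$, and the starting point carries no information about the ranking. The parameters may be chosen adaptively at every step, provided that score differences stay within a doubly exponential range. We prove that for $n\le T\le cn^3\log n$, with high probability each of the first $T$ iterates misorders or ties at least $cn^{5/2}T^{-1/2}e^{-CT/n^3}$ pairs. Up to the constants, this is attained by an under-relaxation that in effect counts wins. Exact recovery under the best tuning therefore takes $\Theta(n^3\log n)$ comparisons, a factor of $n$ more than the problem requires. For Elo, hinge-loss descent and similar bounded rules, with step sizes and starting scores in a polynomial range, we prove the same barrier up to logarithmic factors.

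## 1. Introduction

Sports leagues, game servers and recommender systems often maintain a ranking by storing one score per item and moving points from the loser to the winner after each comparison. Jarman, Kassab, Needell and Sietsema [8] derive such a scheme, KaczRank, from the randomized Kaczmarz method for linear inequalities [9]. It works online, with passively sampled pairs, and stores only $n$ numbers.

For randomly flipped comparisons, they state an upper bound of $n^{O(n^2)}$ on the expected time to reach the feasible region [8, Lemma 4.1]. Their experiments show a severe loss of accuracy under this noise, which they address with CautiousRank, a variant that rejects disruptive updates. They also discuss two free parameters of KaczRank, a slack $\varepsilon$ and a relaxation $\omega$ [8, Section 5.1].

The usual remedy for noise in stochastic gradient descent is to tune the step size. We determine what this remedy can achieve here. It gives the true order after polynomially many comparisons. However, under a mild precision assumption, no schedule improves on the rate obtained by counting wins, even if the schedule is chosen adaptively by someone who knows the answer.

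### 1.1. Contribution and Organization

Section 2 defines the model and two classes of update rules. Section 3 proves the main lower bound, for the class containing KaczRank with every choice of $\varepsilon,\omega\ge0$. Section 4 treats the class containing Elo and the hinge loss. Section 5 gives the matching upper bound and shows that the precision assumption cannot simply be dropped.

The table lists the best performance within each class, for fixed $p$ and an uninformed start.

| Methods | Errors after $T\in[n,n^2]$ comparisons | Comparisons for the exact order |
|---|---|---|
| Relaxed KaczRank, score differences in a doubly exponential range | $\Theta(n^{5/2}T^{-1/2})$ | $\Theta(n^3\log n)$ |
| Elo and hinge-type rules, steps and start in a polynomial range | $\Omega(n^{5/2}T^{-1/2}/\log n)$ | $\Omega(n^3/\log^4n)$ |
| Unrestricted estimators [12, 2] | $\Theta(n^3/T)$ | $\Theta(n^2\log n)$ |

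The first row concerns the best tuning. We do not claim that the original choice $\omega=1$ attains it.

## 2. Problem Formulation and Background

Fix $p\in(0,1/2)$, put $m=\binom n2$, and label the items $1,\dots,n$ from worst to best. Let $P_{il}=1-p$ for $i>l$ and $P_{il}=p$ for $i<l$. At step $t\ge1$, independently of the past, we observe "$i$ beats $l$" with probability $P_{il}/m$ and update
$$x^t=x^{t-1}+\xi_t(e_i-e_l),\qquad \xi_t=g_t(x_i^{t-1}-x_l^{t-1}).$$
We call $\xi_t$ the *transfer* and $g_t:\mathbb R\to[0,\infty)$ the *rule*. For gradient descent on a pairwise loss, $g_t$ is the step size times the negative derivative of the loss.

The rule is chosen before comparison $t$ is drawn. It may depend measurably on the whole past and on the true order. We write $\mathbb E_t$ for expectation given everything determined before that draw, and $\Delta Z_t=Z_t-Z_{t-1}$ for the increments of a process $Z$.

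Throughout, the coordinates of $x^0$ are exchangeable. This covers the zero start, an i.i.d. start, and any fixed start when the true ranking is uniformly random. We measure error by
$$\operatorname{inv}(x)=\#\{i<j:x_i\ge x_j\}.$$
This is the Kendall tau distance with ties counted as errors. Random tie-breaking would at best halve it in expectation.

Fix $D\ge1$. We consider two classes of rules, named for the growth of the corresponding loss.

- A rule has **quadratic type** if it has a finite Lipschitz constant $\kappa$ and, with $b=g(0)$, satisfies $g(-r)\ge(b+\kappa r)/D$ for all $r\ge0$. *Relaxed KaczRank*, given by $g(u)=\frac\omega2(\varepsilon-u)_+$ with $\omega,\varepsilon\ge0$, qualifies with $D=1$.
- A rule has **linear type** if it is nonincreasing, its *step size* $\eta=\sup g$ is finite, and $g(0)\ge\eta/D$. Examples with $D=2$ are Elo, $g(u)=\eta/(1+e^u)$, and the hinge and perceptron rules $g(u)=\eta\mathbf 1\{u\le\varepsilon\}$ with $\varepsilon\ge0$.

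Counting wins minus losses is the rule $g\equiv1$, which has both types.

We call $x$ **representable** if every nonzero $|x_i-x_j|$ lies in $[2^{-J},2^J]$, where $J=e^{n^{1/4}}$.

### 2.1. Background and Related Work

The noisy sorting model is due to Braverman and Mossel [1]. Mao, Weed and Rigollet [12] show that its minimax Kendall error has order $n^3/T$ for $n\le T\le n^2$. They approach this rate with a multistage algorithm that ignores comparisons between items already known to be far apart. For exact recovery, a majority vote on each pair needs $O(n^2\log n)$ comparisons, and no nonadaptive design has a better order [2].

Counting methods are analyzed in [15, 16], and their suboptimality for noisy sorting is noted in [12]. Our upper bound is a reduction to the standard analysis of counting. The new results are the lower bounds, which cover nonlinear updates and adaptive schedules.

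The closest lower bound we know for such dynamics is that of Gavenčiak, Geissmann and Lengler [6]. They show that swapping uniformly chosen pairs according to noisy comparisons leaves $\Theta(n^2)$ inversions in equilibrium for fixed $p$. This is the single rule $\omega=2$, $\varepsilon=0$.

Convex losses can fail under label noise [11] and can be inconsistent for ranking [4]. Here they can be consistent, and the obstruction concerns their rate. The noise model matters: under the Bradley–Terry–Luce model, time-averaged capped Elo is competitive with offline estimators [14].

### 2.2. Standard Inequalities

We use Bernstein's inequality and the following facts.

- **Freedman [5].** Suppose a martingale has increments bounded by $B$. The probability that it ever moves by $r$ while its predictable quadratic variation is at most $W$ is at most $2\exp(-r^2/(2W+2Br))$.
- **Maurey [13].** Suppose a function of a uniform permutation of $n$ points changes by at most $B$ under any transposition. It deviates from its mean by $r$ with probability at most $2\exp(-cr^2/(nB^2))$.
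- **Hoeffding [7].** The proportion of a uniform $d$-subset that lies in a fixed set deviates from its mean by $r$ with probability at most $2e^{-2dr^2}$.
- **Diaconis–Graham [3].** For a permutation $\pi$, the sum $\sum_i|\pi(i)-i|$ is at most twice its number of inversions.

From now on $K=T/n$, and $n$ is sufficiently large in terms of all constants.

## 3. KaczRank: A Lower Bound for Adaptive Schedules

We state the main result first.

**Theorem 3.1.** *There are $c,C>0$, depending only on $p$ and $D$, with the following property. Suppose that every $g_t$ has quadratic type and $n\le T\le cn^3\log n$. With probability at least $1-e^{-n^{1/4}}$, every representable iterate $x^t$ with $t\le T$ satisfies*
$$\operatorname{inv}(x^t)\ge c\,\frac{n^{5/2}}{\sqrt T}\,e^{-CT/n^3}.$$

**Corollary 3.1.1.** *Run relaxed KaczRank with adaptive parameters. Suppose that $x^0$ and all $\omega_t,\varepsilon_t$ are rational, with bit lengths bounded by a fixed polynomial in $n$. With probability at least $1-e^{-n^{1/4}}$, none of the first $cn^3\log n$ iterates is strictly increasing. In particular, none lies in the feasible region of [8].*

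*Proof.* Each update applies an affine map with rational coefficients of polynomial length. Polynomially many such maps produce scores of polynomial length, which are representable. ∎

The idea behind the theorem is that neighbors in the true order have identical odds against everyone else, so the gap between their scores is nearly a martingale. We look back from time $t$ over a window in which the overall spread of the scores has hardly changed. Noise in this window inverts many gaps, and the drift is too weak to repair them.

In the proof, $c$ and $C$ depend only on $p$ and $D$. After them we choose a small constant $\theta>0$ and set
$$L=\min\{\sqrt K/\theta,\ \theta n\},\qquad a=\theta^4L^2/K,\qquad \lambda=C_1/a,$$
where $C_1=C_1(p,D)$ is large. Then
$$L\ge1/\theta\ge80,\qquad a\le\theta^2,\qquad \sqrt{aK}=\theta^2L,\qquad \lambda\le C_1\theta^{-6}(1+T/n^3).\tag{1}$$
We choose the constant in the range of $T$ last, so that $e^\lambda\le n^{1/100}$. In particular, $a\ge1/\log n$.

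A *frame* consists of a time $s\le T$, an item $i_0$, and a unit $\sigma=2^j/L$, where $j$ is an integer with $|j|\le J+1$. Within a frame, we measure scores from the origin $x^s_{i_0}$, and we measure scores and transfers in units of $\sigma$. This preserves quadratic type. A state is *regular* if both of the following hold:

- (R1) At least $n/5$ scores lie in $[-3L,3L]$.
- (R2) Every real number is at distance at least $L/4$ from at least $n/5$ scores.

Put
$$V_t=\frac1n\sum_{s<u\le t}\min(1,\xi_u^2).$$
A time $t\in[s,T]$ is *admissible* if $V_t\le2a$ and $x^s,\dots,x^t$ are all regular.

**Lemma 3.2.** *If $t\le T$, $x^t$ is representable and $\operatorname{inv}(x^t)<n^2/10$, then there is a frame in which $t$ is admissible and either $V_t\ge a$ or $s=0$.*

*Proof.* Let $I$ be the interval from the $\lceil n/4\rceil$-th smallest to the $\lceil n/4\rceil$-th largest score at time $t$. It contains at least $n/2$ scores. It has positive length, since otherwise ties alone would give $n^2/10$ errors. Representability lets us choose the unit so that $L\le|I|<2L$.

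Let $s$ be the latest starting time for which $V_t\ge a$, or let $s=0$ if there is none. Then $V_t\le a+1/n\le2a$. At most $2an$ transfers in the window exceed $1$. By Cauchy–Schwarz, the others sum to at most $\sqrt{2anT}=\sqrt2\,\theta^2nL$.

Hence all but $16\theta^2n\le n/20$ items travel a total distance of at most $L/4$ during the window. Call these items slow, and let $i_0$ be a slow item that ends in $I$. The slow items ending in $I$ give (R1) throughout the window. The slow items in the bottom and top quarters form two groups of at least $n/5$ items that stay at least $L/2$ apart. This gives (R2). ∎

Now fix a frame. At step $u$, let $x=x^{u-1}$ and let $b,\kappa$ be the parameters of $g_u$. Define
$$G_l=b+\kappa(L+|x_l|),\quad \bar G_l=\min(1,G_l),\quad v_u=\frac1m\sum_l\bar G_l^2,\quad \beta_u=\frac1{mL}\sum_l\bar G_l.$$
The quantity $v_u$ measures noise, and $\beta_u$ will bound drift. Since $L\le n$,
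$$\kappa\le G_l/L,\qquad \frac1m\min(1,b+\kappa L)\le\beta_u.\tag{2}$$

Call item $i$ *central* if $|x_i|\le25L$. Any transfer between a central item and item $l$ is at most $25G_l$. If $x$ is regular and $i$ is central, then also
$$\frac1m\sum_{l:\,|x_l-x_i|\ge L/4}\min\{1,(b+\kappa|x_l-x_i|)^2\}\ge cv_u.\tag{3}$$
Indeed, each $l$ in this sum has $L+|x_l|\le105|x_l-x_i|$, so its term is at least $c\bar G_l^2$. There are at least $n/5$ such $l$, and every omitted $l'$ has $G_{l'}\le27\min_lG_l$.

In a regular state we therefore have
$$cnv_u\le\mathbb E_u\min(1,\xi_u^2)\le Cnv_u.\tag{4}$$
For the upper bound, a transfer between $i$ and $l$ is at most $G_i+G_l$. For the lower bound, each pair has an outcome of probability at least $p/m$ in which the winner's score is at most the loser's. That outcome transfers at least $(b+\kappa|x_i-x_l|)/D$. Now apply (3) to the items in (R1).

Let $\tau$ be the first time $t\ge s$ at which $t$ is inadmissible, or $\sum_{s<u\le t}v_u>C_0a$, or $t=T$. Here $C_0=C_0(p,D)$ is large. We have $v_u\le C/n$ and, by Cauchy–Schwarz, $\beta_u\le2\sqrt{v_u/n}/L$. A second application of Cauchy–Schwarz, together with (1), gives the deterministic bound
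$$\sum_{s<u\le\tau}(v_u+\beta_u)\le Ca+C\sqrt{aK}/L\le C\theta^2.\tag{5}$$

Call an adapted process $Z$ *$B$-tame* if $|\Delta Z_u|\le B\min(1,\xi_u)$ for $s<u\le\tau$. We say that an event holds *with overwhelming probability* if it fails with probability at most $Ce^{-cn^{1/3}}$.

**Lemma 3.3.** *Each of the following holds with overwhelming probability.*

*(a) For a given $B$-tame process $Z$, the martingale part $\sum_{s<u\le t}(\Delta Z_u-\mathbb E_u\Delta Z_u)$ has absolute value at most $Bn^{2/3}$ for all $t\le\tau$.*

*(b) Every admissible $t$ satisfies $t\le\tau$. If also $V_t\ge a$, then $\sum_{s<u\le t}v_u\ge ca$.*

*Proof.* By (4) and (5), the predictable quadratic variation in (a) is at most $CB^2n$. Freedman's inequality gives (a).

Apply (a) to the $1$-tame process $nV_t$. By (4),
$$c\sum_{s<u\le\tau}v_u\le V_\tau+n^{-1/3}\le3a.$$
For large $C_0$, the second stopping condition therefore does not hold at $\tau$. Thus every admissible time is at most $\tau$. If $V_t\ge a$, the other half of (4) gives $C\sum_{s<u\le t}v_u\ge a-n^{-1/3}\ge a/2$. ∎

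Group the items into disjoint *couples* $(i,j)=(2k-1,2k)$, each with *gap* $y=x_j-x_i$. For $l$ outside a couple, call the outcomes "$i$ beats $l$" and "$j$ beats $l$" *twins*, and likewise "$l$ beats $i$" and "$l$ beats $j$". Twins have equal probability, at most $1/m$. They change $x_i$ and $x_j$ respectively by amounts $w_i$ and $w_j$, so the new gap is $y-w_i$ or $y+w_j$. The Lipschitz property gives
$$|w_i-w_j|\le\kappa|y|.\tag{6}$$
A *direct* comparison of $i$ with $j$ has probability $1/m$ and changes the gap by at most $2(b+\kappa|y|)$.

We first show that a wide gap usually keeps its sign. A *marking* selects couples at stopping times, starting from time $s$, each couple at most once. When it is marked, a couple must have $|y|\ge2$ and a designated member, its *anchor*, in $[-24L,24L]$. Let $N_t$ be the number of couples marked by time $t$.

**Lemma 3.4.** *For a given marking, the following holds with overwhelming probability. At every admissible $t$, at least $N_t/2-Cn^{2/3}$ marked couples have a central anchor, have $|y|>1$, and have the same sign of $y$ as when they were marked.*

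*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a couple marked with positive gap, put
$$H=\psi(y)+\sum\bigl(\min(1,\xi)/L+\mathbf 1\{\xi>1\}\bigr),$$
where the sum is over the anchor's comparisons since marking. For a negative gap we use $\psi(-y)$, and the calculation is identical.

Initially $H=0$. Freeze $H$ once it is at least $1$. Until then $y>1$, and the anchor has moved less than $L$ and so is central. We claim that an unfrozen couple satisfies
$$\mathbb E_u\Delta H_u\le C(v_u+\beta_u).\tag{7}$$

For the sum in $H$, this follows from $\xi\le25G_l$. For twin outcomes, we show that
$$\psi(y-w_i)+\psi(y+w_j)-2\psi(y)\le C(\bar G_l^2+\bar G_l/L).$$
This is immediate if $G_l\ge1/25$. Otherwise the anchor's increment is at most $1$ in absolute value, and (2) and (6) give $|w_i|,|w_j|\le1+y/4$. If $y\ge4$, all three values of $\psi$ vanish. If $y<4$, then $|w_i|,|w_j|\le CG_l$ and $|w_i-w_j|\le4G_l/L$, so Taylor's theorem gives the bound.

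The same three cases, with $b+\kappa L$ in place of $G_l$, show that a direct comparison changes $\psi$ by at most $C\min(1,b+\kappa L)$. Together with (2), this proves (7).

The sum of $H$ over all marked couples is $C$-tame. By (5), (7) and Lemma 3.3, it is at most $C\theta^2N_t+Cn^{2/3}$. This sum bounds the number of frozen couples, and $C\theta^2\le1/2$. ∎

Next we show that noise creates negative gaps. Let $\mathcal N$ be the set of couples that, at time $s$, have $|y|<2$ and a member in $[-3L,3L]$.

**Lemma 3.5.** *There is a marking that selects only negative gaps and, with overwhelming probability, has the following property. If $|\mathcal N|\ge n/20$, then $N_t\ge ne^{-18\lambda}$ at every admissible $t$ with $V_t\ge a$.*

*Proof.* Write $\bar w$ for the truncation of $w$ to $[-12,12]$. For each couple in $\mathcal N$, start at time $s$ with $\tilde y=y$ and $\ell=0$. When the gap changes by $w$, add $\bar w$ to $\tilde y$. At the same time add $|\bar w|$ to $\ell$, or add $2L|\bar w|$ if the comparison was direct. Stop the couple when $\tilde y\notin(-2,10)$ or $\ell\ge20L$. Mark it if it stops with $\tilde y\le-2$ and $\ell<20L$.

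While a couple is running, no change has been truncated. Thus $\tilde y=y$, and both members lie in $[-24L,24L]$. At marking, $y\le-2$. If the last comparison involved an outsider, the untouched member serves as anchor. If it was direct, then $\ell<20L$ rules out truncation, and either member serves. So this is a valid marking.

Put $Y=\tilde y+\ell/L$. For a running couple, the changes of $Y$ at two twin outcomes add up to
$$\bar w_j-\bar w_i+\frac{|\bar w_i|+|\bar w_j|}L\le\min(24,10\kappa)+\frac{C\bar G_l}L\le C\Bigl(\bar G_l^2+\frac{\bar G_l}L\Bigr).$$
A direct comparison increases $Y$ by at most $C\min(1,b+\kappa L)$. Hence $\mathbb E_u\Delta Y_u\le C(v_u+\beta_u)$.

Now take $l$ with $|x_l-x_i|\ge L/4\ge20$. If $x_l>x_i$, consider the outcome "$i$ beats $l$". If $x_l<x_i$, consider "$l$ beats $j$". In either case the gap falls by at least $(b+\kappa|x_l-x_i|)/(2D)$, and $Y$ falls by at least half the truncated amount. By (3),
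$$\mathbb E_u\bigl[\min(0,\Delta Y_u)^2\bigr]\ge cv_u.$$

Let $F=e^{-\lambda Y}$. The inequality $e^{-z}\ge1-z+\frac12\min(0,z)^2$ gives
$$\mathbb E_uF_u\ge\bigl(1+c\lambda^2v_u-C\lambda(v_u+\beta_u)\bigr)F_{u-1}.$$
Here $\lambda$ is large and $\lambda^2v_u,\lambda\beta_u=o(1)$. After adjusting constants, we obtain
$$\mathbb E_uF_u\ge e^{r_u}F_{u-1},\qquad r_u=c\lambda^2v_u-C\lambda\beta_u.$$

Set $R_t=\exp(-\sum_{s<u\le t}r_u)$. This process is predictable, and (5) gives $R_t\le e^\lambda$ for $t\le\tau$. For each couple let $W_t=R_tF_t$, frozen when the couple stops. Then $W$ is a submartingale up to time $\tau$.

Since $Y\ge-14$ always, the process whose increments are $R_u\sum\Delta F_u$, summed over running couples, is $e^{16\lambda}$-tame. It has the same martingale part as $\sum W_t$. Each couple starts with $W_s\ge e^{-2\lambda}$, so Lemma 3.3 yields
$$\sum W_t\ge ne^{-2\lambda}/20-e^{16\lambda}n^{2/3}.\tag{8}$$

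If $t$ is admissible and $V_t\ge a$, Lemma 3.3(b) gives $R_t\le e^{\lambda-c\lambda^2a}\le e^{-7\lambda}$, by the choice of $C_1$. The couples contribute to (8) as follows.

- A running couple has $Y>-2$, so $W_t\le e^{-5\lambda}$.
- A stopped, unmarked couple has $Y\ge6$, so $W_t\le e^{-5\lambda}$.
- A marked couple has $W_t\le e^{15\lambda}$.

Since $e^{21\lambda}\le n^{1/3}$, we conclude that
$$N_te^{15\lambda}\ge ne^{-2\lambda}/20-2ne^{-5\lambda}\ge ne^{-3\lambda}.\qquad∎$$

*Proof of Theorem 3.1.* In a frame, let $\mathcal W$ be the set of couples that, at time $s$, have $|y|\ge2$ and a member in $[-3L,3L]$.

First consider frames with $s=0$. Condition on the multiset of initial scores, and fix one of its values as origin and a unit $\sigma$. If $x^0$ is regular, then (R1) and (R2) give at least $n^2/50$ pairs of scores that would place a couple in $\mathcal W$. By exchangeability, $\mathbb E|\mathcal W|\ge n/60$. A transposition changes $|\mathcal W|$ by at most $2$. Thus $|\mathcal W|\ge n/100$ except with probability $2e^{-cn}$.

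There are at most $e^{2n^{1/4}}$ frames. With probability at least $1-e^{-n^{1/4}}$, the preceding conclusion and Lemmas 3.3–3.5 therefore hold in all of them. We apply Lemma 3.4 to two markings: the one from Lemma 3.5, and the one that marks $\mathcal W$ at time $s$.

Let $x^t$ be representable. We may assume that $\operatorname{inv}(x^t)<n^2/10$ and take the frame from Lemma 3.2. Suppose that at time $t$ there are $N$ couples with $|y|>1$ and a central member. Assign to each an integer in $[-25L-1,25L+1]$ that lies strictly between its two scores. There are at most $51L$ such integers.

Two couples with the same integer produce an error, because the higher score in the worse couple exceeds the lower score in the better couple. Distinct pairs of couples give distinct errors. By convexity,
$$\operatorname{inv}(x^t)\ge\frac{N^2}{102L}-\frac N2.\tag{9}$$
If all $N$ gaps are negative, the couples are errors themselves, and the term $-N/2$ can be dropped.

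If $|\mathcal W|\ge n/100$, Lemma 3.4 gives $N\ge n/300$. Since $L\le\theta n$, inequality (9) gives $\operatorname{inv}(x^t)\ge cn^2/L$.

Otherwise $s>0$, so $V_t\ge a$, and (R1) forces $|\mathcal N|\ge n/20$. Lemmas 3.5 and 3.4 then give $N\ge ne^{-19\lambda}$ such couples with negative gaps.

In both cases $\operatorname{inv}(x^t)\ge cn^2e^{-38\lambda}/L$. The theorem follows from $L\le\sqrt K/\theta$ and (1). ∎

## 4. Bounded Updates

A rule of linear type can have jumps, so (6) is unavailable. The rule can then pull nearby scores together and suppress their fluctuations. Monotonicity prevents it from doing so in many places at once.

**Theorem 4.1.** *Fix $A\ge1$. Suppose that $\|x^0\|_\infty\le n^A$ and that every $g_t$ has linear type, with step size $\eta_t\in[n^{-A},n^A]$. There is $c=c(p,D,A)>0$ such that, if $n\le T\le cn^3/\log^4n$, then with probability at least $1-1/n$,*
$$\min_{t\le T}\operatorname{inv}(x^t)\ge\frac{c\,n^{5/2}}{\sqrt T\,\log n}.$$

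In the proof, $c$ and $C$ may also depend on $A$. After them we choose small constants $a,\delta,\gamma$, each sufficiently small in terms of the previous ones. Put
$$d=\Bigl\lfloor\frac{\gamma n}{\sqrt K\log n}\Bigr\rfloor,\qquad M=\lfloor n/d\rfloor,\qquad B_k=\{(k-1)d+1,\dots,kd\}\quad(k\le M).$$
We choose the constant in the range of $T$ last, so that $d$ is at least a large multiple of $\log n$.

We use the units $\sigma=2^{j-1}n^{-A}$ for integers $0\le j\le C\log n$. Fix a unit and measure scores and step sizes in it. Call step $u$ *small* if $\eta_u\le1$. Set
$$v_u=\frac{\min(1,\eta_u^2)}n,\qquad\beta_u=\frac{\eta_u}n\mathbf 1\{\eta_u\le1\},\qquad V(r,t)=\sum_{r<u\le t}v_u.$$
By Cauchy–Schwarz,
$$V(r,t)\le1\quad\Longrightarrow\quad\sum_{r<u\le t}\beta_u\le\sqrt K.\tag{10}$$

For a block $B$, let $P_{Bl}=1-p$ if $l<\min B$, and $P_{Bl}=p$ otherwise. At a small step, with $x=x^{u-1}$, define
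$$f_{B,u}(z)=\frac1m\sum_l\bigl[P_{Bl}\,g_u(z-x_l)-(1-P_{Bl})\,g_u(x_l-z)\bigr],$$
$$F_u(z)=\frac1m\sum_l\bigl[g_u(z-x_l)-g_u(x_l-z)\bigr].$$
At other steps set both functions to zero. Comparing terms gives three facts.

- (D1) The functions $f_{B,u}$ and $F_u-f_{B,u}$ are nonincreasing, and $|f_{B,u}|,|F_u|\le C\beta_u$.
- (D2) We have $|f_{B_k,u}-f_{B_{k'},u}|\le C_2|k-k'|\beta_ud/n$ for an absolute constant $C_2$.
- (D3) At a small step, $\mathbb E_u\Delta x_i^u=f_{B,u}(x_i)+O(\beta_ud/n)$ for every $i\in B$.

Fix a smooth even function $\phi$ that is nondecreasing in $|y|$, equals $y^2$ on $[-4,4]$, and is constant outside $[-5,5]$. We measure the dispersion of $B$ by
$$\Phi_u(z)=\frac1d\sum_{i\in B}\phi(x_i^u-z),\qquad\Psi_u=\min_z\Phi_u(z).$$
Given a starting time $r$, let $z_r$ be the least minimizer of $\Phi_r$, and let this center follow the drift:
$$z_u=z_{u-1}+f_{B,u}(z_{u-1}),\qquad\mu_u=F_u(z_{u-1}-6)-F_u(z_{u-1}+6).$$
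The quantity $\mu_u\ge0$ measures the pull toward the center. The next lemma says that a block disperses unless this pull is substantial.

**Lemma 4.2.** *With probability at least $1-n^{-2}$, the following holds for all units, all blocks, and all $r\le t\le T$ with $\Psi_r\le2a$ and $V(r,t)\le2a$:*
$$\Phi_t(z_t)\le Ca,\qquad\Psi_t\ge\Psi_r+cV(r,t)-C\sum_{r<u\le t}\mu_u-C\delta.$$

*Proof.* Let $h_0=\sqrt p/(6D)$ and fix an offset $|h|\le h_0$. For $i\in B$ at step $u$, write
$$y=x_i-z_{u-1}-h,\qquad X=\Delta x_i^u,\qquad f=f_{B,u}(z_{u-1}).$$
Call $i$ *near* if $|x_i-z_{u-1}|\le h_0$. Item $i$ is compared with probability $2/n$. We always have $|X|\le\eta_u$, and $|X|\ge\eta_u/D$ with probability at least $2p/n$.

At a small step, Taylor's theorem and (D3) give
$$\mathbb E_u\phi(y+X-f)-\phi(y)=\phi'(y)\bigl(f_{B,u}(x_i)-f\bigr)+O(\beta_ud/n)+Q,$$
where $|Q|\le C\,\mathbb E_u(X-f)^2\le Cv_u$. For a near item, $\phi$ is exactly quadratic on the relevant range. Then $Q=\mathbb E_u(X-f)^2$, which is at least the conditional variance of $X$ and hence at least $cv_u$. By (D1), the first term on the right is nonpositive when $h=0$, and it is always at least $-C\mu_u$.

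At any other step, $f=0$ and $v_u=1/n$, so the expected change of $\phi$ is $O(v_u)$. For a near item it is at least
$$\frac2n\Bigl(\frac p{4D^2}-4h_0^2\Bigr)\ge cv_u.$$

The proportion of items that are not near is at most $\Phi_{u-1}(z_{u-1})/h_0^2$. Averaging over $B$ gives
$$\mathbb E_u\Delta[\Phi_u(z_u)]\le Cv_u+C\beta_ud/n,\tag{11}$$
$$\mathbb E_u\Delta[\Phi_u(z_u+h)]\ge\bigl(c-C\Phi_{u-1}(z_{u-1})\bigr)v_u-C\mu_u-C\beta_ud/n.\tag{12}$$
By (10), the terms $\beta_ud/n$ sum to at most $\gamma\le\delta$.

The center $z_u$ is predictable, and a step touches $B$ with probability at most $2d/n$. So the martingale part of $d\,\Phi_u(z_u+h)$ has bounded increments and conditional variances at most $Cdv_u$. By Freedman's inequality, it stays within $\delta d$ while $V(r,t)\le2a$, except with probability $2e^{-c\delta^2d}$. Take a union bound over units, blocks, times $r$, and offsets $h\in\delta\mathbb Z\cap[-h_0,h_0]$.

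Summing (11) now gives $\Phi_u(z_u)\le Ca$ throughout $[r,t]$. Since $a$ is small, summing (12) gives
$$\Phi_t(z_t+h)\ge\Psi_r+cV(r,t)-C\sum_{r<u\le t}\mu_u-C\delta.$$
By Lipschitz continuity, this extends from the grid to all $|h|\le h_0$.

Finally, a minimizer $z^*$ of $\Phi_t$ satisfies $\Phi_t(z^*)+\Phi_t(z_t)\le2Ca$. Some score is therefore within $C\sqrt a$ of both points, which gives $|z^*-z_t|\le h_0$. ∎

*Proof of Theorem 4.1.* Assume the conclusion of Lemma 4.2 and the following two properties of the start.

- (E1) We have $\operatorname{inv}(x^0)\ge n^2/5$.
- (E2) For every threshold, the proportions of any two blocks with initial score below it differ by at most $2/5$.

Each fails with probability at most $n^{-2}$, as we see by conditioning on the multiset of initial scores. For (E1), the mean is at least $m/2$ and a transposition changes the count by at most $2n$, so Maurey's inequality applies. For (E2), apply Hoeffding's inequality to each block and each of the at most $n+1$ threshold sets.

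Suppose for a contradiction that $\operatorname{inv}(x^t)\le\delta^2nd$ for some $t\le T$. A step changes $\operatorname{inv}$ by at most $2n$, so (E1) gives $t\ge n/20$.

*Many blocks are concentrated at one scale.* Rank the scores at time $t$ in increasing order, breaking ties by the true order. Let $I_k$ be the interval spanned by the scores whose ranks lie in $B_k$. These intervals increase with $k$ and have disjoint interiors.

An item of $B_k$ with score outside $I_k$ either is displaced by at least $\delta d$ ranks or is among the first or last $\delta d$ items of its block. By the Diaconis–Graham inequality, there are at most $4\delta n$ such items in all. Hence at least $M/2$ blocks contain at most $16\delta d$ of them.

Give each of these blocks the least unit in which $|I_k|\le\delta$. Such a unit exists because all scores are at most $n^{A+3}$ in absolute value. At least $cM/\log n$ blocks receive the same unit. Fix that unit and keep only those blocks. Each has $\Psi_t\le C\delta$.

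*A concentrated block needs a substantial pull.* Let $s$ be the latest time with $V(s,t)\ge a$, or let $s=0$ if there is none. Then $V(s,t)\le2a$. Start each block's center at the first time $r\in[s,t]$ with $\Psi_r\le2a$. Call the block *exceptional* if $r=0$ and $V(0,t)<a$.

A step changes $\Psi$ by at most $C/d\le a$. So a nonexceptional block has $\Psi_r\ge a$ or $V(r,t)\ge a$. Since $\delta$ is small compared with $a$, Lemma 4.2 gives
$$\sum_{r<u\le t}\mu_u\ge\delta.\tag{13}$$

If our unit were the smallest one, no step would be small. Then $\mu_u=0$ and $V(0,t)=t/n\ge a$, contradicting (13). By minimality of the unit, every retained interval therefore has length greater than $\delta/2$.

*Many centers stay apart.* Keep every $\lceil60/\delta\rceil$-th retained block. This leaves indices $k_1<\dots<k_N$ with
$$N\ge c\delta M/\log n\ge c\delta\sqrt K/\gamma.\tag{14}$$
The left endpoints of their intervals are at least $30$ apart. Since $\Phi_t(z_t)\le Ca<1/4$, more than three quarters of each block lies within $1$ of its center. The center is thus within $2$ of the left endpoint, and consecutive centers at time $t$ are at least $26$ apart.

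Put $\rho_q=C_2k_q\sqrt K\,d/n$. These numbers increase with $q$, and $0\le\rho_q\le C_2\sqrt K\le N$ for small $\gamma$. The sequence $26q-\rho_q$ rises by at most $26$ per step and by at least $25N-26$ overall. For each multiple of $52$ above its first value and at most its last, select the first index $q$ at which that level is reached. This selects at least $N/3$ indices. For any two of them, $q<q'$, the corresponding centers satisfy
$$z_t^{(q')}-z_t^{(q)}\ge26(q'-q)\ge26+\rho_{q'}-\rho_q.\tag{15}$$

We claim that this difference is at least $26$ at every time up to $t$ at which both centers are defined. Argue backward from $t$. Centers move by $O(1/n)$ per step, so a difference of at least $26$ was positive one step earlier. Whenever the difference is positive, (D1) and (D2) show that the next step $u$ increases it by at most $C_2(k_{q'}-k_q)\beta_ud/n$. By (10), these increases sum to at most $\rho_{q'}-\rho_q$. Inequality (15) completes the induction.

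*The total pull is too small.* At each step, the intervals of radius $6$ around the selected centers already defined are disjoint. Since $F_u$ is monotone and bounded by $C\beta_u$, their values of $\mu_u$ sum to at most $C\beta_u$.

At most one selected block is exceptional. Indeed, two exceptional blocks would each have more than three quarters of their initial scores within $1$ of centers at least $26$ apart, contrary to (E2). Summing (13) and using (10), we obtain
$$\delta(N/3-1)\le C\sqrt K.$$
For small $\gamma$, this contradicts (14). Hence $\operatorname{inv}(x^t)>\delta^2nd$ for every $t\le T$, which is the claimed bound. ∎

## 5. Relaxation and the Role of Precision

Strong under-relaxation matches Theorem 3.1.

**Theorem 5.1.** *Run relaxed KaczRank from $x^0=0$ with fixed $\varepsilon>0$ and $0<\omega\le1/(8T^2)$. For constants depending only on $p$,*
$$\mathbb E\operatorname{inv}(x^T)\le C\,\frac{n^{5/2}}{\sqrt T}\,e^{-cT/n^3}.$$
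*The same bound holds for the rule $g\equiv1$. In particular, $O(n^3\log n)$ comparisons give the true order with probability at least $1-1/n$.*

*Proof.* In units of $\omega\varepsilon/2$, the rule is $g(u)=(1-\omega u/2)_+$. By induction, every score is at most $2T$ in absolute value and every transfer is within $1/(4T)$ of $1$. Thus $x_i^T$ is within $1/4$ of $S_i$, the number of wins minus losses of item $i$. An error on the pair $(i,i+k)$ therefore requires $S_{i+k}\le S_i$.

The difference $S_{i+k}-S_i$ is a sum of $T$ independent variables. Each is bounded by $2$ and has mean $2(1-2p)k/m$ and second moment at most $16/n$. Bernstein's inequality bounds the error probability by $e^{-\alpha k^2}$, where $\alpha=cT/n^3$. Summing over pairs gives
$$\mathbb E\operatorname{inv}(x^T)\le n\sum_{k\ge1}e^{-\alpha k^2}\le Cn\,\alpha^{-1/2}e^{-\alpha/2}.\qquad∎$$

For $\varepsilon=1$, $\omega=1/(8T^2)$ and $T\le n^4$, these iterates are representable. So Theorem 3.1 is sharp up to its constants. Since $g\equiv1$ has linear type, Theorem 4.1 is sharp up to logarithms. The upper bound concerns the order of the scores and does not assert that their gaps reach $\varepsilon$.

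Some restriction on precision is needed for Theorem 3.1. The following example uses the binary search for a threshold that is familiar from online learning [10].

**Proposition 5.2.** *Starting from $x^0=0$, there are adaptively chosen constant rules $g_t\equiv b_t$ that reach the true order within $n^3$ steps with probability $1-o(1)$.*

*Proof.* Put $T=n^3$ and maintain an interval of exponents, initially $[0,2^T]$. At each step, use $b_t=(4T)^h$, where $h$ is the midpoint of the interval. After $k-1$ successes, call a step a success if its outcome is "$n+1-k$ beats $k$". Keep the lower half of the interval after a success and the upper half otherwise.

The exponents used are distinct integers. The successful exponents decrease, and each exceeds every unsuccessful one. All unsuccessful transfers together therefore amount to at most a quarter of the smallest successful transfer. After $\lfloor n/2\rfloor$ successes, the scores are strictly increasing.

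Until then, each step succeeds with probability $(1-p)/m\ge n^{-2}$. Hence $T$ steps suffice with probability $1-o(1)$. ∎

This schedule uses the true order, as our model allows. It could instead learn that order by majority votes during $O(n^2\log n)$ initial steps with $b_t=0$.

## 6. Conclusion

At a fixed positive flip probability, from an uninformed start and with representable iterates, the best tuning of KaczRank needs $\Theta(n^3\log n)$ comparisons to find the true order. Rules of linear type with steps and start in a polynomial range face the same barrier up to logarithms.

Both proofs use the fact that a large upset transfers at least a constant fraction of what a comparison between equal scores would. CautiousRank and the multistage algorithm of [12] discard such upsets, and our bounds do not cover them. Nor do they cover momentum or averaged iterates. It remains open whether CautiousRank with a decreasing cautiousness parameter attains the minimax rate, and how the optimal tuning behaves as $p\to0$.
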